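# Near-Optimal Error Bounds for Private and Personalized Frequency Estimation with Unknown Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Setlur, Feldman and Talwar introduced *personalized frequency estimation* under user-level joint differential privacy, and proposed to learn cluster centers privately and finetune them locally. We determine, up to polylogarithmic factors, how accurate any private algorithm can be in their mixture of Dirichlets model. Suppose that $n$ users form $K\ge2$ clusters of equal size, that each holds $m\le d$ tokens from a vocabulary of size $d\ge4$, and that the Dirichlet concentration is $\alpha\ge1$. For $\varepsilon\le1$ and $0<\delta\le10^{-7}/n^2$, the minimax KL error in excess of finetuning the true center is

$$\widetilde\Theta\left(\frac1m\min\left\{m,\ \alpha,\ 1+\Big(\frac{Kd}{\varepsilon n}\Big)^2\right\}\right).$$

The privacy term in the lower bound holds even when cluster memberships are public. The matching algorithm needs no memberships, no separation, no initialization and no knowledge of $K$, and it also has a guarantee for arbitrary populations. It can benefit from collaboration with fewer users than the mixture has parameters, which we show is impossible in the worst case when $\delta=0$. Its main tool is a jointly private way to divide users into groups with any prescribed hereditary property. The algorithm uses a trusted server and is not computationally efficient.

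## 1 Introduction

A user who has typed few words cannot estimate their own word frequencies well. Other users can help, but their distributions differ and their data is sensitive. Setlur, Feldman and Talwar [20] address both difficulties by privately clustering users in KL divergence and letting each user finetune the nearest center. They report substantial gains on real data and motivate their design with a mixture of Dirichlet distributions.

Their analysis leaves open how much accuracy is attainable. The end-to-end algorithm has a privacy theorem but no error bound. The utility results are non-private, and they assume either known memberships or separated clusters with a good initialization. **We give upper and lower bounds for the end-to-end problem that match up to polylogarithmic factors.**

**Lower bounds:** Let $M=\min\{m,\lfloor\alpha\rfloor\}$. Without collaboration, a user can achieve excess error $\widetilde O(M/m)$. Up to logarithmic factors, we show that no jointly private algorithm improves on this in the worst case until a cluster has $d/(\varepsilon\sqrt M)$ users. After that, the error falls at most quadratically in the cluster size. This holds whatever initialization, smoothing or noise the algorithm uses. Under pure privacy, a cluster needs $\Omega(d/\varepsilon)$ users.

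**Unknown clusters:** The difficult range for an algorithm is therefore cluster sizes between $d/(\varepsilon\sqrt M)$ and $d/\varepsilon$. The standard way to learn a mixture without separation is to run the exponential mechanism on a cover of the parameter space. That method is purely private, so it fails in this range. We instead sample *sets of users*, without naming a center that fits them. We then compute a stable center for each set and publish it with Gaussian noise.

**Formal guarantees.** The resulting algorithm matches the lower bound for every list of cluster sizes in which no cluster holds a majority. It also adapts to the support size of each center, down to $m$, so the full vocabulary enters only through logarithms. For arbitrary user distributions and every $K$, its average KL error is

$$\widetilde O\left(\frac{\mathrm{OPT}_K}{n}+\frac1m+\frac{Kd}{\varepsilon n\sqrt m}\right),\tag{1}$$

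where $\mathrm{OPT}_K$ is the optimum of the KL clustering objective in [20, Eq. 4].

## 2 Problem definition

We write $P[v]$ for the probability of token $v$, $Pf$ for the mean of $f$ under $P$, and $H(P,R)=\|\sqrt P-\sqrt R\|_2$ for the Hellinger distance. Logarithms are natural.

**Setup.** There are $n$ users and $d\ge4$ tokens. User $u$ has an unknown center $P_u$. Independently of the other users, it draws $Q_u\sim\mathrm{Dir}(\alpha P_u)$ and then $m\le d$ i.i.d. tokens from $Q_u$, with histogram $\widehat Q_u$. The concentration $\alpha\in[1,\infty]$ is known. The case $\alpha=\infty$ means $Q_u=P_u$, so it covers arbitrary populations.

A *mixture with profile* $(n_c,d_c)_{c\le K}$ is a population divided into clusters of sizes $n_c$, where all users of cluster $c$ share a center supported on at most $d_c$ tokens. We always take $\max\{m,4\}\le d_c\le d$. With $d_c=d$, this is the model of [20, Section 4].

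**Goal.** A user who knew $P_u$ would use the posterior mean, which is the finetuning rule of [20]:

$$Q_u^*=\mathrm{FT}(P_u,\widehat Q_u)=\frac{\alpha}{\alpha+m}P_u+\frac{m}{\alpha+m}\widehat Q_u .$$

We measure estimates $\widetilde Q_u$ by their average excess error

$$\mathcal R=\frac1n\sum_u\mathbb E\big[\mathrm{KL}(Q_u\|\widetilde Q_u)-\mathrm{KL}(Q_u\|Q_u^*)\big]=\frac1n\sum_u\mathbb E\,\mathrm{KL}(Q_u^*\|\widetilde Q_u).$$

The equality holds because $Q_u^*$ is the conditional mean of $Q_u$ given all the data.

**Definition 2.1** (Joint differential privacy [17])**.** Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the other's probability plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if deleting one user's data leaves its output law $(\varepsilon,\delta)$-close. It is $(\varepsilon,\delta)$-JDP if this holds for the joint output to all users other than the deleted one.

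We treat $n$ as a public parameter and assume $0<\varepsilon\le1$. For $0<\delta<1$, put $L=\lceil C_0\log(ndm/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The notation $\widetilde O,\widetilde\Theta$ hides fixed powers of $L$.

## 3 Private algorithm for learning with unknown clusters

The server publishes a differentially private list $\mathcal L$ of centers, and personalization takes place locally. We describe the local step first, and then the two tools used to build the list. Proofs are in Appendix C.

### 3.1 User-level selection and finetuning

For a distribution $P$, define the smoothed distribution $P^\circ[v]=(1-\frac1{2M})P[v]+\frac1{2Md}$. Let $X_{u,1},\dots,X_{u,M}$ be the first $M$ tokens of user $u$, and set

$$\ell_u(P)=-\sum_{i=1}^M\log P^\circ[X_{u,i}],\qquad \ell_u(\mathcal L)=\min_{R\in\mathcal L}\ell_u(R).$$

User $u$ picks a minimizer $R_u\in\mathcal L$ and outputs $\mathrm{FT}(R_u^\circ,\widehat Q_u)$. The server uses only the first $M$ tokens of each user. For a set $B$ of users, $h_B$ denotes the pooled histogram of these tokens.

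### 3.2 Grouping users with joint privacy

Suppose that some sets of users are declared *admissible*. We call admissibility *hereditary* if it depends only on the data of the set's members, holds for the empty set, and passes to subsets.

**Algorithm 1** PrivateGroups

*Require:* a hereditary notion of admissibility and a parameter $\lambda\in(0,1]$. For $t=1,\dots,n$:

1. Sample an admissible subset $T_t$ of the remaining users, with probability proportional to $\lambda^{|T_t|}$.
2. Remove the members of $T_t$.

**Lemma 3.1** (Privacy and coverage of Alg. 1)**.** *Let $0<\varepsilon_0\le1$ and $\lambda=\varepsilon_0^2/(16L)$.*

*(i) For every user $u$, the law of $(T_t\setminus\{u\})_{t\le n}$ is $(\varepsilon_0,2e^{-L})$-close to the law of the groups when $u$ is absent.*

*(ii) Fix an integer $s\ge1$. With probability at least $1-ne^{-L}$, every admissible set has at most $4Ls/\lambda$ members outside the groups of size at least $s$.*

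Part (i) does not degrade with the number of rounds, because a user influences a round only to the extent that it is likely to be removed in it. Part (ii) does not depend on how many centers could explain a group. This is how we avoid paying for a cover of the parameter space.

### 3.3 Computing a stable center for a group

KL error is governed by Hellinger distance, so we would like to add noise to $\sqrt{h_T}$. That vector is too sensitive to a user who holds rare tokens, and we replace it by a nearby stable vector.

Fix an integer $b\ge1$ and a radius $r>0$. Call $T$ *coherent around* $x\in\mathbb R^d$ if $\|\sqrt{h_B}-x\|_2\le r$ for every $B\subseteq T$ with $|B|=b$. Call $T$ *coherent* if such an $x$ exists.

**Lemma 3.2** (Stable center)**.** *One can assign to each coherent set $T$ with $|T|\ge2b+1$ a vector $F(T)$, depending only on the data of its members, such that:*

*(i) $\|F(T)-x\|_2\le2r$ whenever $T$ is coherent around $x$;*

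*(ii) $\|F(T)-F(T\setminus\{u\})\|_2\le17r\sqrt b/|T|$ whenever $u\in T$ and $|T|\ge2b+2$.*

Simply averaging the vectors $\sqrt{h_B}$ gives the bound $O(rb/|T|)$. We need the improvement from $b$ to $\sqrt b$ to reach the optimal rate.

### 3.4 Putting it all together

Set $W=5000L^4$, $\varepsilon_0=1/(3W)$ and $\lambda=\varepsilon_0^2/(16L)$. A *scale* is a pair $(k,\tau)$ of powers of two with $96L\le\tau\le M\le k<2d$. Here $k$ is a support size and $\tau/M$ is a target squared Hellinger error. There are at most $L^2$ scales. At scale $(k,\tau)$ we use

$$r=\sqrt{\frac\tau M},\qquad b=\Big\lceil\frac{96Lk}\tau\Big\rceil,\qquad s=\Big\lceil\frac{34L\sqrt{bk}}{\varepsilon_0}\Big\rceil,\qquad\sigma=\frac r{\sqrt{kL}}.$$

Since $b\le k$, we have $s\ge2b+1$. Given the current list $\mathcal L$, a set $T$ is *admissible* if some distribution $P$ on at most $k$ tokens satisfies

$$T\text{ is coherent around }\sqrt P,\qquad \ell_u(P)\le\ell_u(\mathcal L)-164L\tau\quad\text{for all }u\in T.\tag{2}$$

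This property is hereditary. It says that one new center would fit the group and help each of its members.

**Algorithm 2** Sweep

*Require:* a scale $(k,\tau)$ and a list $\mathcal L$.

1. Run PrivateGroups with admissibility (2).
2. For each group $T$ with $|T|\ge s$ and $|T|+\mathrm{Lap}(1/\varepsilon_0)\ge2s$, release $Y_T=F(T)+\mathcal N(0,\sigma^2I_d)$.
3. For each release, add to $\mathcal L$ a distribution $R_T$ on at most $k$ tokens that minimizes $\|\sqrt{R_T}-Y_T\|_2$.

**Algorithm 3** EndToEnd

1. Keep each user independently with probability $\varepsilon/2$. Initialize $\mathcal L$ with the uniform distribution.
2. For $5000L^2$ epochs, run Sweep once at every scale. Each sweep starts with all kept users.
3. Publish $\mathcal L$. Every user, kept or not, selects and finetunes as in Section 3.1.

**Theorem 3.3** (End-to-end privacy guarantee)**.** *On arbitrary inputs, the list $\mathcal L$ is $(\varepsilon,3We^{-L})$-DP. Consequently, Alg. 3 is $(\varepsilon,\delta)$-JDP.*

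## 4 Formal analysis in the Dirichlet model

We first bound the error of Alg. 3, and then show that no private algorithm does much better on mixtures. Proofs are in Appendix D.

**Competing with every clustering.** The upper bound holds for any centers $P_u$. The clustering in its statement is used only in the analysis.

**Theorem 4.1** (Error of Alg. 3)**.** *Take any partition of the users into sets $\mathcal Z_c$ of sizes $n_c$, and any distributions $P_c^*$ supported on at most $d_c$ tokens, where $m\le d_c\le d$. Define*

$$\beta_c=\min\Big\{M,\ 1+\Big(\frac{d_c}{\varepsilon n_c}\Big)^2\Big\},\qquad\mathcal B=\frac1{nm}\sum_cn_c\beta_c .$$

*Then Alg. 3 satisfies*

$$\mathcal R=\widetilde O\Big(\mathcal B+\frac M{nm}\sum_c\sum_{u\in\mathcal Z_c}H^2(P_u,P_c^*)\Big).$$

For a mixture, the second term vanishes. For a long-tailed center, we may take $P_c^*$ to be the center conditioned on its $d_c$ most likely tokens. The squared Hellinger distance is then at most twice the omitted mass. To obtain (1), take $\alpha=\infty$ and $d_c=d$, and use $H^2\le\mathrm{KL}$ and $n_c\beta_c\le n_c+d\sqrt M/\varepsilon$.

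**Limits on all algorithms.** Some of a user's tokens only repeat information about its center. The effective number of samples is

$$m_{\rm eff}=\sum_{i=0}^{m-1}\frac\alpha{\alpha+i}\le\min\{m,\ 1+\alpha\log(1+m/\alpha)\}.$$

**Theorem 4.2** (Lower bounds)**.** *There is an absolute constant $c_0>0$ with the following property. Fix a profile $(n_c,d_c)_{c\le K}$ and an algorithm. In each case below, some mixture with this profile satisfies the stated bound.*

*(a) If the algorithm is $(\varepsilon,\delta)$-JDP with $\delta\le10^{-7}/n^2$, then*

$$\mathcal R\ge\frac{c_0\alpha}{\alpha+m}\sum_c\frac{n_c}n\min\Big\{1,\ \frac{d_c^2}{\varepsilon^2n_c^2\,m_{\rm eff}}\Big\}.$$

*(b) If the algorithm is $(\varepsilon,0)$-JDP, then*

$$\mathcal R\ge\frac{c_0\alpha}{\alpha+m}\sum_{c:\ \varepsilon n_c\le c_0d_c}\frac{n_c}n .$$

*(c) If $\max_cn_c\le n/2$, then even without privacy,*

$$\mathcal R\ge\frac{c_0\alpha}{(\alpha+m)\,m_{\rm eff}}.$$

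*Parts (a) and (b) hold even if the memberships and supports are given to the algorithm.*

For comparison with (b), finetuning the uniform distribution has excess error at most $\frac\alpha{\alpha+m}\log d$ and uses no collaboration.

**Corollary 4.3** (Minimax error)**.** *Fix a profile with $\max_cn_c\le n/2$, and let $0<\delta\le10^{-7}/n^2$. The smallest worst-case excess error $\mathcal R^*$ of an $(\varepsilon,\delta)$-JDP algorithm on mixtures with this profile satisfies*

$$\Omega\Big(\frac{\mathcal B}{\log(e+m/\alpha)}\Big)\le\mathcal R^*\le\widetilde O(\mathcal B).$$

Taking $n_c=n/K$ and $d_c=d$ gives the formula in the abstract.

**Takeaways.** Under the assumptions of Corollary 4.3, and up to polylogarithmic factors: (i) publishing centers and finetuning the best-fitting one, as [20] proposes, is a minimax optimal design when the centers are suitably chosen; (ii) not knowing the clusters adds only $1/m$ to the error; and (iii) approximate privacy lets a cluster begin to benefit at a size $\sqrt M$ times smaller than pure privacy does.

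## 5 Related work

**Private distribution estimation.** The closest work is [20], from which we take the problem, the model, the finetuning rule and its plug-in bound. Liu et al. [18] and Kamath et al. [15] study user-level private learning of one distribution shared by all users, in total variation distance. The saving of a factor $\sqrt m$ in the number of users already appears in [18]. Ye, Feldman and Talwar [23] give minimax and instance-optimal bounds in KL divergence for one distribution under item-level privacy. Cummings et al. [10] study mean estimation with heterogeneous users. These results do not address latent clusters.

**Private mixtures and personalization.** Private learners for Gaussian mixtures are known with separation [16] and without it [1], and private hypothesis selection [6] applies to general classes. These methods aim to learn the law of an entire record accurately. In our main range of parameters there are too few users for that goal, yet the next token can still be predicted well. Our algorithm is in the billboard model [14]. Aliakbarpour et al. [2] show that this model is weaker than JDP for some personalization problems. Corollary 4.3 shows that the minimax gap here is at most polylogarithmic.

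**Techniques.** Each round of Alg. 1 is an exponential mechanism [19] over sets of users. Charging privacy loss to the probability of removal follows the private set cover analysis of Gupta et al. [13], where the selected sets come from a public family. Coherence is a form of resilience [21]. Lemma 3.2 combines distances measured in changed records, as in inverse sensitivity [3], with the stability of strongly convex minimization [9]. The noisy size test is an instance of propose-test-release [11]. We are not aware of earlier statements of Lemmas 3.1 and 3.2. Theorem 4.2(a) adapts fingerprinting [7] in its score attack form [8], and parts (b) and (c) adapt the standard group privacy and two-point arguments.

## 6 Conclusion

For users with at most $d$ tokens each, we identified the minimax excess error of jointly private frequency estimation in mixtures of Dirichlets, up to polylogarithmic factors. Statistically, finding the clusters costs little beyond estimating their centers privately. It remains open when the same error can be reached in polynomial time, or using only the noisy sums available in a federated deployment.

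# Appendices

## A Limitations of our work

Alg. 3 enumerates subsets of users and needs a trusted server, so it is not a practical replacement for the method of [20]. The hidden power of $L$ is large, and the upper bound improves on local estimation only when $M$ exceeds that power. The list may contain more than $K$ centers. Our guarantees are averages over users, and they assume a known $\alpha$ and equal local sample sizes.

## B Useful lemmas

**Lemma B.1** (Standard privacy facts [4, 12])**.**

*(i) Adding $\mathrm{Lap}(1/\varepsilon_0)$ to two numbers that differ by at most one gives $(\varepsilon_0,0)$-close laws.*

*(ii) For $\varepsilon_0<1$, adding $\mathcal N(0,\sigma^2I)$ to two vectors at distance at most $\Delta$ gives $(\varepsilon_0,\delta_0)$-close laws if $\sigma>\Delta\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$.*

*(iii) If two joint laws have $(\varepsilon_1,\delta_1)$-close first marginals, and their conditional laws given the first coordinate are always $(\varepsilon_2,\delta_2)$-close, then they are $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-close.*

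*(iv) Running a $(1,\delta_0)$-DP algorithm on users kept independently with probability $p$ is $(\log(1+p(e-1)),\,p\delta_0)$-DP.*

**Lemma B.2** (Smoothing)**.** *For all distributions $P,Q$, we have $H^2(P,P^\circ)\le1/M$, $\mathrm{KL}(P\|P^\circ)\le1/M$, and*

$$\tfrac12H^2(Q,P)-\tfrac1M\le\mathrm{KL}(Q\|P^\circ)\le L\big(H^2(Q,P)+\tfrac1M\big).$$

*Proof.* First, $H^2(P,P^\circ)\le\mathrm{KL}(P\|P^\circ)\le-\log(1-\frac1{2M})\le\frac1M$. For the display, use

$$H^2(Q,R)\le\mathrm{KL}(Q\|R)\le\big(2+\log\max_vQ[v]/R[v]\big)H^2(Q,R),$$

where the second inequality is from [22]. Take $R=P^\circ\ge1/(2Md)$ and apply the triangle inequality for $H$. □

**Lemma B.3** (Moment bound)**.** *If $|f|\le1/4$, then*

$$\mathbb E\exp\Big(\sum_{i=1}^Mf(X_{u,i})-M\,P_uf\Big)\le\exp(3M\,P_uf^2).$$

*Proof.* Put $g=e^f-1$, so that $g\le1/2$. Then

$$\mathbb E\,e^{\sum_if(X_{u,i})}=\mathbb E(1+Q_ug)^M\le\mathbb E\,e^{MQ_ug}.$$

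For finite $\alpha$, let $\Gamma\sim\mathrm{Gamma}(\alpha)$ be independent of $Q_u$. The coordinates of $\Gamma Q_u$ are independent $\mathrm{Gamma}(\alpha P_u[v])$ variables. Jensen's inequality in $\Gamma$ gives

$$\mathbb E\,e^{MQ_ug}\le\mathbb E\,e^{(M/\alpha)\Gamma Q_ug}=\prod_v\big(1-Mg(v)/\alpha\big)^{-\alpha P_u[v]}\le e^{MP_u(g+g^2)}.$$

The last step uses $M\le\alpha$ and $-\log(1-x)\le x+x^2$ for $x\le1/2$. The resulting bound is immediate for $\alpha=\infty$. Finally, $g+g^2=e^{2f}-e^f\le f+3f^2$. □

**Lemma B.4** (Pooled histograms)**.** *Fix a set $B$ of $b$ users with average center $P_B$. Merge the vocabulary into at most $k+1$ symbols in a fixed way, and let $H'$ denote Hellinger distance after merging. Then*

$$\Pr\big[M\,H'(h_B,P_B)^2>24L(1+k/b)\big]\le e^{-2Lb}.$$

*Proof.* Work on the merged vocabulary. Fix a possible value $h$ of $h_B$, and put $f=\frac16\cdot\frac{h-P_B}{h+P_B}$, with $0/0=0$. Then

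$$(h-P_B)f-3P_Bf^2\ge\frac1{12}\sum_v\frac{(h[v]-P_B[v])^2}{h[v]+P_B[v]}\ge\frac1{12}H'(h,P_B)^2.$$

Lemma B.3, independence and Markov's inequality give $\Pr[h_B=h]\le\exp(-Mb\,H'(h,P_B)^2/12)$. Sum over the at most $(Mb+1)^k\le e^{kL}$ values of $h$ that violate the bound. □

For the rest of the paper, write $\eta_u(R)=M\,H^2(P_u,R)$ and $\Lambda=30L^3$.

**Lemma B.5** (Local losses)**.** *For a fixed distribution $R$, with probability at least $1-2e^{-L}$,*

$$\tfrac14\eta_u(R)-\Lambda\le\ell_u(R)-\ell_u(P_u)\le2L\,\eta_u(R)+\Lambda.\tag{3}$$

*Proof.* Put $f=\log(P_u^\circ/R^\circ)$ and $\kappa=M\,\mathrm{KL}(P_u\|R^\circ)$. The loss difference is $\sum_if(X_{u,i})$. We have $|f|\le L-2$, and Lemma B.2 gives $\kappa-1\le M\,P_uf\le\kappa$.

The inequality $|y|\le(2+|y|)\,|1-e^{-y/2}|$ and the bound $P_u\le2P_u^\circ$ imply

$$M\,P_uf^2\le2ML^2H^2(P_u^\circ,R^\circ)\le4L^2(\kappa+1).$$

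Apply Lemma B.3 and Markov's inequality to $\pm f/(24L^2)$. With probability at least $1-2e^{-L}$,

$$\Big|\sum_if(X_{u,i})-M\,P_uf\Big|\le\frac{\kappa+1}2+24L^3.$$

The claim follows because $\eta_u(R)/2-1\le\kappa\le L(\eta_u(R)+1)$ by Lemma B.2. □

## C Missing proofs from Section 3

### C.1 Proof of Lemma 3.1

**Privacy.** Let $\mu$ be the law of the groups without $u$. Let $\nu$ be the law of the groups with $u$ present, after erasing $u$ from them. By heredity, $\nu$ is absolutely continuous with respect to $\mu$.

Along a sequence $T_1,\dots,T_n$ drawn from $\mu$, define

$$\chi_t=\mathbb 1\{T_t\cup\{u\}\text{ is admissible}\},\qquad q_t=\mathbb E_\mu[\chi_t\mid T_1,\dots,T_{t-1}],\qquad w_t=\prod_{j\le t}\frac1{1+\lambda q_j}.$$

Both $q_t$ and $w_t$ are determined before round $t$. With $w_0=1$, we have $w_{t-1}-w_t=\lambda q_tw_t$, and hence

$$w_n+\sum_t\lambda q_tw_t=1.\tag{4}$$

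Suppose $u$ is present and has not yet been removed. By heredity, the normalizing constant in round $t$ is $1+\lambda q_t$ times its value without $u$. So the outcomes $T_t$ and $T_t\cup\{u\}$ have probabilities equal to the conditional $\mu$-probability of $T_t$ multiplied by $1/(1+\lambda q_t)$ and $\lambda\chi_t/(1+\lambda q_t)$, respectively. After $u$ is removed, the two processes have the same transitions.

Summing over the round in which $u$ is removed, if any, and using (4), we obtain

$$\frac{d\nu}{d\mu}=w_n+\sum_t\lambda\chi_tw_t=1+Y,\qquad Y=\sum_t\lambda w_t(\chi_t-q_t).$$

Under $\mu$, $Y$ is a sum of martingale differences bounded by $\lambda$. By (4), their conditional variances sum to at most $\sum_t\lambda^2w_t^2q_t\le\lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E_\mu e^{zY}\le e^{z^2\lambda}$ for $|z|\le1/\lambda$.

Take $z=\varepsilon_0/(4\lambda)$, which lies in $[1,1/\lambda]$. Using $x_+\le e^{zx}$, we get

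$$\mathbb E_\mu(\pm Y-\varepsilon_0/2)_+\le e^{z^2\lambda-z\varepsilon_0/2}=e^{-L}.$$

Thus $|\nu(E)-\mu(E)|\le\frac{\varepsilon_0}2\mu(E)+e^{-L}$ for every event $E$, which implies (i).

**Coverage.** Call a round *rich* if the remaining users contain an admissible set of size at least $4Ls/\lambda$. The subsets of this set have total weight at least $(1+\lambda)^{4Ls/\lambda}\ge e^{2Ls}$. All sets of size less than $s$ together have weight at most $(n+1)^s\le e^{Ls}$. So with probability at least $1-ne^{-L}$, every rich round returns a group of size at least $s$.

The rich rounds form an initial segment. On this event, if all $n$ rounds are rich then no user remains. Otherwise, consider the first round that is not rich. The remaining members of any admissible set form an admissible set, so there are fewer than $4Ls/\lambda$ of them. □

### C.2 Proof of Lemma 3.2

For $y\in\mathbb R^d$, let $\mathrm{del}_T(y)$ be the least number of users whose deletion makes $T$ coherent around $y$. For $u\in T$,

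$$\mathrm{del}_{T\setminus\{u\}}(y)\le\mathrm{del}_T(y)\le\mathrm{del}_{T\setminus\{u\}}(y)+1.\tag{5}$$

For a coherent set $T$ with $|T|\ge2b$, define

$$G_T(z)=\sup_{y:\ \mathrm{del}_T(y)\le b}\Big\{\|z-y\|_2^2-\frac{16r^2}b\,\mathrm{del}_T(y)\Big\}.$$

Suppose $T$ is coherent around $x$, and let $\mathcal C$ be the closed ball of radius $2r$ around $x$. If $\mathrm{del}_T(y)\le b$, then some $b$-subset $B$ of $T$ has $\sqrt{h_B}$ within $r$ of both $x$ and $y$. Hence $y\in\mathcal C$, and $G_T$ is finite.

The function $G_T(z)-\|z\|_2^2$ is convex. Therefore $G_T$ has a unique minimizer $F_0(T)$, and

$$G_T(z)\ge G_T(F_0(T))+\|z-F_0(T)\|_2^2.\tag{6}$$

Projecting $z$ onto $\mathcal C$ does not increase $G_T$, so $F_0(T)\in\mathcal C$.

For $z\in\mathcal C$, the supremum defining $G_T(z)$ is unchanged if taken over all $y\in\mathcal C$. Indeed, the added terms are negative, while the term $y=x$ is nonnegative. The same holds for $T'=T\setminus\{u\}$, with the same ball, provided $|T'|\ge2b$. By (5), we have $0\le G_{T'}-G_T\le16r^2/b$ on $\mathcal C$. Apply (6) to $T$ at $F_0(T')$ and to $T'$ at $F_0(T)$, and add the results. This gives

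$$\|F_0(T)-F_0(T')\|_2^2\le8r^2/b.\tag{7}$$

Now define $F(T)$ as the average of $F_0$ over the $(2b+1)$-subsets of $T$. Each term lies in $\mathcal C$, which proves (i).

For (ii), let $S$ be a uniform $2b$-subset of $T'$ and let $u'$ be a uniform member of $T'\setminus S$. Then

$$F(T)-F(T')=\frac{2b+1}{|T|}\,\mathbb E\big[F_0(S\cup\{u\})-F_0(S\cup\{u'\})\big].$$

By (7), both vectors in the expectation are within $r\sqrt{8/b}$ of $F_0(S)$. The norm is therefore at most $6\sqrt8\,r\sqrt b/|T|\le17r\sqrt b/|T|$. □

### C.3 Proof of Theorem 3.3

Fix a sweep and its input list. Compare Step 2 of Alg. 2 on an admissible set $T\ni u$ and on $T\setminus\{u\}$.

- If $|T|\le s$, the smaller set is never released, and $T$ is released with probability at most $e^{-\varepsilon_0s}\le e^{-L}$.
- If $|T|>s$, Lemma 3.2 bounds the change in $F$ by $17r\sqrt b/s\le\sigma\varepsilon_0/(2\sqrt L)$, so Lemma B.1(i)–(iii) applies.

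In both cases, the outputs are $(2\varepsilon_0,e^{-L})$-close.

Condition on the groups with $u$ erased. When $u$ is present, the law of all releases is a mixture over the single group, if any, that contains $u$. Each component is $(2\varepsilon_0,e^{-L})$-close to the law without $u$, and hence so is the mixture. With Lemma 3.1(i), this shows that one sweep is $(3\varepsilon_0,3e^{-L})$-DP.

Only the list passes from one sweep to the next, and there are at most $W$ sweeps. Together they are $(1,3We^{-L})$-DP on the kept users. Lemma B.1(iv) gives the first claim, and $3We^{-L}\le\delta$ by the choice of $L$. Each final estimate depends only on $\mathcal L$ and its recipient's data, so the algorithm is JDP. □

## D Missing proofs from Section 4

### D.1 Proof of Theorem 4.1

Let $\bar\eta_c$ be the average of $\eta_u(P_c^*)$ over $u\in\mathcal Z_c$. The *core* of cluster $c$ consists of its users with $\eta_u(P_c^*)\le2\bar\eta_c$. It has at least $n_c/2$ members. Put

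$$\Omega_0=\sum_cn_c(\bar\eta_c+\beta_c).$$

We must show that $\mathcal R=\widetilde O(\Omega_0/(nm))$.

**Step 1: a good event.** Consider the following conditions.

- **(E1)** Inequality (3) holds for every $u\in\mathcal Z_c$, for $R=P_c^*$ and for every $R$ in the final list.
- **(E2)** Every nonempty subset $B$ of the core of $c$ satisfies $M\,H^2(h_B,P_c^*)\le48L(1+d_c/|B|)+4\bar\eta_c$.
- **(E3)** Every cluster with $\varepsilon n_c\ge32L$ has at most $\varepsilon n_c$ kept users and at least $\varepsilon n_c/8$ kept core users.
- **(E4)** In every sweep, the conclusion of Lemma 3.1(ii) holds with $3s$ in place of $s$. All Laplace variables are at least $-s$, and all Gaussian noise coordinates have magnitude at most $\sigma\sqrt{2L}$.

For (E1), first run the algorithm without $u$. The list is then independent of $u$'s tokens and has at most $1+nW$ entries, so Lemma B.5 and a union bound apply. By Theorem 3.3, including $u$ multiplies the failure probability by at most $e$ and adds at most $3We^{-L}$.

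For (E2), merge all tokens outside the support of $P_c^*$. This leaves Hellinger distances to $P_c^*$ unchanged. Convexity gives $M\,H^2(P_B,P_c^*)\le2\bar\eta_c$. Now apply Lemma B.4, the triangle inequality, and a union bound over the at most $n^b$ sets of each size $b$.

Condition (E3) follows from Chernoff bounds. Condition (E4) follows from Lemma 3.1 and the Laplace and Gaussian tails. The total failure probability is $O(n^2dWe^{-L})\le1/M$. We assume all four conditions until the end of Step 4.

**Step 2: progress in one sweep.** Let $T$ be a released group, and let $P$ witness (2). The vector $z=\sqrt{R_T}-\sqrt P$ has at most $2k$ nonzero coordinates. The choice of $R_T$, Lemma 3.2(i) and (E4) give

$$\|z\|_2^2\le2\langle Y_T-\sqrt P,z\rangle\le2\big(2r+\sqrt{2k}\,\sigma\sqrt{2L}\big)\|z\|_2=8r\|z\|_2 .$$

Since $h_T$ is the average of $h_B$ over the $b$-subsets of $T$, convexity gives $H(h_T,P)\le r$. Hence $H(h_T,R_T)\le9r$. By Lemma B.2,

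$$\sum_{u\in T}\big(\ell_u(R_T)-\ell_u(P)\big)=M|T|\big(\mathrm{KL}(h_T\|R_T^\circ)-\mathrm{KL}(h_T\|P^\circ)\big)\le82L\tau|T|.$$

The groups are disjoint, and adding centers never increases a user's loss. By (2), the sweep therefore reduces $\sum_{u\text{ kept}}\ell_u(\mathcal L)$ by at least $82L\tau$ times the number of users in released groups.

Since $\tau\le k$, we have $b\le192Lk/\tau$, and so $s\le500L^2k/(\varepsilon_0\sqrt\tau)$. By (E4), the number of members of any admissible set of kept users that lie outside released groups is at most

$$\frac{12Ls}\lambda\le\frac{Ak}{\sqrt\tau},\qquad\text{where }A=\frac{6000L^3}{\lambda\varepsilon_0}=L^{O(1)}.\tag{8}$$

**Step 3: progress in one epoch.** At the end of an epoch, define

$$\kappa_c=\min_{R\in\mathcal L}M\,H^2(P_c^*,R),\qquad\tau_c=\Lambda+8\bar\eta_c+\Big(\frac{32Ad_c}{\varepsilon n_c}\Big)^2.$$

Call cluster $c$ *unserved* if $\kappa_c>5248L\tau_c$. Since $\kappa_c\le2M$, every other cluster satisfies

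$$\kappa_c\le t_c:=\min\{2M,\ 5248L\tau_c\}=\widetilde O(\bar\eta_c+\beta_c).$$

Write $\eta_u(\mathcal L)=\min_{R\in\mathcal L}\eta_u(R)$. For $u\in\mathcal Z_c$, the triangle inequality gives

$$\tfrac12\kappa_c-\eta_u(P_c^*)\le\eta_u(\mathcal L)\le2\kappa_c+2\eta_u(P_c^*).\tag{9}$$

The lower bound also holds for every earlier list.

Fix an unserved cluster. Choose powers of two $k\in[d_c,2d_c)$ and $\tau$ with $\kappa_c/32<164L\tau\le\kappa_c/16$. Then $\tau_c<\tau\le M\le k$, so $(k,\tau)$ is a scale. Also, $\tau_c\le d_c$ implies $\varepsilon n_c\ge32A\ge32L$, so (E3) applies.

We claim that the core was admissible in this epoch's sweep at scale $(k,\tau)$, with witness $P_c^*$. Coherence follows from (E2), because $48Ld_c/b\le\tau/2$ and $48L+4\bar\eta_c\le\tau/2$. For a core user and the list at the start of that sweep, (E1) and (9) give

$$\ell_u(\mathcal L)-\ell_u(P_c^*)\ge\frac{\kappa_c}8-\frac{\bar\eta_c}2-4L\bar\eta_c-2\Lambda\ge\frac{\kappa_c}{16}\ge164L\tau.$$

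This proves the claim.

By (8) and $\tau>\tau_c$, at most $\varepsilon n_c/16$ kept core users lie outside released groups. By (E3), at least $\varepsilon n_c/16$ lie inside them. Moreover, $82L\tau>\kappa_c/64$.

Consider the potential

$$\Psi=\sum_{u\text{ kept}}\big(\ell_u(\mathcal L)-\ell_u(P_u)+\Lambda\big).$$

The cores are disjoint, so Step 2 shows that over the epoch

$$\Psi_{\rm start}-\Psi_{\rm end}\ge\frac1{1024}\sum_{c\text{ unserved}}\varepsilon n_c\kappa_c.\tag{10}$$

On the other hand, (E1), (E3) and (9) give

$$\Psi_{\rm end}\le4L\sum_{c\text{ unserved}}\varepsilon n_c\kappa_c+\Psi^*,\qquad\Psi^*=\sum_c\ \sum_{u\in\mathcal Z_c\text{ kept}}\big(4Lt_c+4L\eta_u(P_c^*)+2\Lambda\big).$$

The quantity $\Psi^*$ is the same in every epoch. Combining this bound with (10) yields

$$\Big(1+\frac1{4096L}\Big)(\Psi_{\rm end}-\Psi^*)\le\Psi_{\rm start}-\Psi^*.$$

Initially, $\Psi$ is at most $ML+\Lambda$ per kept user. Over $5000L^2$ epochs the total contraction factor is at most $e^{-L}$. The final potential therefore satisfies $\Psi\le2\Psi^*$.

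**Step 4: the final error.** By (E1), $\Psi\ge\frac14\sum_{u\text{ kept}}\eta_u(\mathcal L)$. By (9), every core user of an unserved cluster has $\eta_u(\mathcal L)\ge\kappa_c/4$. With (E3), this gives

$$\sum_cn_c\kappa_c\le\sum_cn_ct_c+\frac{256\,\Psi^*}\varepsilon.\tag{11}$$

Each user is kept with probability $\varepsilon/2$, so the right side of (11) has unconditional expectation $\widetilde O(\Omega_0)$.

For every user, kept or not, (E1) and the choice of $R_u$ give $\eta_u(R_u)\le8L\,\eta_u(\mathcal L)+8\Lambda$. Outside the good event, which fails with probability at most $1/M$, we use $\eta_u(R_u)\le2M$. Since $\Omega_0\ge n$, (9) and (11) imply

$$\mathbb E\sum_u\big(\eta_u(R_u)+1\big)=\widetilde O(\Omega_0).$$

Finally, joint convexity of KL divergence (as in [20, Theorem 4.2]) and Lemma B.2 give

$$\mathrm{KL}(Q_u^*\|\widetilde Q_u)\le\frac\alpha{\alpha+m}\mathrm{KL}(P_u\|R_u^\circ)\le\frac{2L}m\big(\eta_u(R_u)+1\big),$$

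where we used $\frac\alpha{\alpha+m}\le\frac{2M}m$. Averaging over users completes the proof. □

### D.2 Proof of Theorem 4.2

**A common construction.** We use the Pólya urn representation [5]. A user's $i$th token is a fresh draw from its center with probability $\alpha/(\alpha+i-1)$. Otherwise it copies a uniformly chosen earlier token. The copying pattern is independent of the center, and the expected number of fresh draws is $m_{\rm eff}$.

For cluster $c$, put $D=\lfloor d_c/2\rfloor$, so that $D\ge2$ and $m\le3D$. Fix $D$ disjoint pairs of tokens, written $(j,+)$ and $(j,-)$. For $\theta\in[-\frac12,\frac12]^D$, let

$$P_\theta[(j,\pm)]=\frac{1\pm\theta_j}{2D}.$$

Fix a user $u$ with center $P_\theta$, and let $J$ be the set of pairs in which $u$ has no token. Given any copying pattern,

$$\Pr[j\in J]\ge(1-1/D)^{3D}\ge1/64.\tag{12}$$

The likelihood of $u$'s tokens does not depend on $(\theta_j)_{j\in J}$.

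Write the conditional law of $\widetilde Q_u$ on pair $j$ as $(1\pm\hat\theta_j)/2$, taking $\hat\theta_j=0$ if the pair has zero mass. Set

$$\xi_j=(\hat\theta_j-\theta_j)\,\mathbb 1\{j\in J\},\qquad\mathcal E=\frac1D\,\mathbb E\|\xi\|_2^2.$$

For $j\in J$, the distribution $Q_u^*$ gives pair $j$ mass $\frac\alpha{(\alpha+m)D}$, with conditional law $(1\pm\theta_j)/2$. The chain rule and Pinsker's inequality give

$$\mathbb E\,\mathrm{KL}(Q_u^*\|\widetilde Q_u)\ge\frac\alpha{\alpha+m}\cdot\frac{\mathcal E}2.\tag{13}$$

In each part we bound $\mathcal E$ from below for a random mixture. Averaging (13) over users then shows that some fixed mixture has the claimed error.

**Part (a).** Draw all coordinates, for all clusters, independently with density $\varphi(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Let $\psi_j=\varphi'(\theta_j)/\varphi(\theta_j)$, so that $\mathbb E\psi_j^2=4\pi^2$.

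For another user $i$ in $u$'s cluster, let $Z_i$ be the sum of $\nabla_\theta\log P_\theta$ over $i$'s fresh draws. Given $\theta$, the vector $Z_i$ has mean zero and covariance at most $\frac{4m_{\rm eff}}{3D}I$. Also $\|Z_i\|_1\le2m$, so $|\langle\xi,Z_i\rangle|\le3m$.

Condition on $u$'s tokens. Each coordinate $\theta_j$ with $j\in J$ still has density $\varphi$, which vanishes at the endpoints. Integration by parts in $\theta_j$ gives $\mathbb E[\xi_j(\psi_j+\sum_iZ_{ij})]=\Pr[j\in J]$. By (12) and Cauchy–Schwarz,

$$\frac D{64}\le7D\sqrt{\mathcal E}+\sum_i\mathbb E\langle\xi,Z_i\rangle.\tag{14}$$

Let $\xi'$ be the error vector obtained when user $i$ is deleted. Given $\theta$, it is independent of $Z_i$. For fixed parameters, data and copying patterns, JDP makes the laws of $\xi$ and $\xi'$ $(\varepsilon,\delta)$-close. In particular, $\mathbb E\|\xi'\|_2^2\le3D(\mathcal E+\delta)$.

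Apply closeness separately to the positive and negative parts of $\langle\xi,Z_i\rangle$. This gives

$$\mathbb E\langle\xi,Z_i\rangle\le\mathbb E\langle\xi',Z_i\rangle+2\varepsilon\,\mathbb E|\langle\xi',Z_i\rangle|+6\delta m\le4\varepsilon\sqrt{m_{\rm eff}(\mathcal E+\delta)}+6\delta m.$$

Substitute this into (14). The terms involving $\delta$ total at most $4n\sqrt{m\delta}+6n\delta m\le D/128$. Therefore

$$\sqrt{\mathcal E}\ge\frac{D/128}{7D+4\varepsilon n_c\sqrt{m_{\rm eff}}},$$

and (13) proves (a).

**Part (b).** Draw the coordinates independently and uniformly from $\{\pm\frac12\}$. Let $\xi'$ be the error vector when all other users of $u$'s cluster are deleted.

Given $u$'s tokens and its output in that experiment, the coordinates in $J$ remain independent and uniform. For any fixed $x$,

$$\mathbb E\exp\big(\tfrac14-(x-\theta_j)^2\big)=e^{-x^2}\cosh x\le1.$$

Hence $\mathbb E\exp(|J|/4-\|\xi'\|_2^2)\le1$. Restoring the deleted users one at a time and applying pure JDP gives

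$$\mathbb E\exp\big(|J|/4-\|\xi\|_2^2\big)\le e^{\varepsilon n_c}.$$

Jensen's inequality and (12) yield $\mathcal E\ge\frac1{256}-\frac{\varepsilon n_c}D$. This is at least $1/512$ when $\varepsilon n_c\le d_c/1536$, which proves (b).

In parts (a) and (b), the memberships and supports were fixed in advance, so they may be given to the algorithm.

**Part (c).** Since no cluster has more than $n/2$ users, we can divide the clusters into two sides with at least $n/4$ users each. Use the same $D=\lfloor\min_cd_c/2\rfloor$ token pairs for all clusters. Set every coordinate of $\theta$ to $\gamma$ on one side and to $-\gamma$ on the other, where $\gamma=1/(4\sqrt{m_{\rm eff}})$.

Form at least $n/4$ disjoint couples of users, one from each side. Swap the memberships within each couple using an independent fair coin. This preserves the profile.

Fix a couple containing $u$. Condition on all other coins, and on the couple's copying patterns and pair indices. These are independent of the couple's coin and determine $J$. With probability at least $1/2$, the couple has at most $4m_{\rm eff}$ fresh draws. In that case, the KL divergence between the data laws under the two values of its coin is at most

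$$4m_{\rm eff}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le12m_{\rm eff}\gamma^2=\frac34.$$

By Pinsker's inequality, their total variation distance is less than $2/3$. Since $(x-\gamma)^2+(x+\gamma)^2\ge2\gamma^2$, each $j\in J$ has conditional mean squared error at least $\gamma^2/3$. With (12), this gives $\mathcal E\ge\gamma^2/384$ for at least half of the users. Now (13) proves (c). □

### D.3 Proof of Corollary 4.3

The upper bound is Theorem 4.1 applied to the true clusters and centers. For the lower bound, considering $m\le\alpha$ and $m>\alpha$ separately shows that

$$\frac\alpha{\alpha+m}\ge\frac M{2m},\qquad\frac\alpha{(\alpha+m)\,m_{\rm eff}}\ge\frac1{4m\log(e+m/\alpha)}.$$

The minimax error is at least the average of the bounds in Theorem 4.2(a) and (c). The result follows from $\beta_c\le1+\min\{M,(d_c/(\varepsilon n_c))^2\}$. □
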